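# The Price of Local Decisions in Multi-copy Routing for Delay Tolerant Networks with Poisson Meetings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-copy routing in a Delay Tolerant Network (DTN) trades delivery time against transmissions. We ask how much of this trade-off is lost because nodes cannot see the state of the network. Pairs of nodes meet according to independent Poisson processes with arbitrary rates, and the benchmark is a controller that observes the whole past. First, we show that if this controller reaches node $j$ by time $T$, within $H$ hops, with probability $p_j$, then a local randomized rule reaches it by time $O(T\log^3 2H)$ with probability at least $1-e^{-p_j}$. This holds for every $j$, with at most $8H$ times as many expected transmissions, whatever the size of the network. Second, we show that a loss of order $H$ is unavoidable for a single passive destination. On some networks where the controller needs $N$ transmissions, every distributed protocol that delivers by time $mT$ with probability at least $1/2$ needs $\Omega(HN/m)$ expected transmissions, for $1\le m\le N/(100H)$. As an application, we determine the worst-case trade-off up to a factor $O(\log^3 2H)$, for $m$ in this range and at least of order $\log^3 2H$.

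**Key-words:** delay tolerant networks, multi-copy routing, distributed optimization, branching processes

## 1 Introduction

In [1], Masiero and Neglia adapt the distributed sub-gradient method of Nedić and Ozdaglar [2] to DTNs, because no point of such a network can collect the information needed for central control. The first application they name, following [3], is the choice of how many copies of a message to make. A sub-gradient method can tune the parameters of a forwarding rule chosen beforehand. It leaves open whether *any* local rule performs nearly as well as the controller that it replaces.

We answer this question for networks with independent Poisson meetings. This model is narrower than the Markov mobility of [1], but the meeting rates, the number of nodes and the length of the routes are arbitrary. The loss due to locality turns out to be governed by the number of hops $H$.

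On the positive side, every centralized policy can be converted into a rule in which copies reproduce by independent coin tosses. The expected number of transmissions grows by a factor $O(H)$, the deadline grows by a factor $O(\log^3 2H)$, and every node keeps at least a fraction $1-1/e$ of its delivery probability. Short routes usually suffice in measured contact traces [4], so the hop count is a natural parameter.

On the negative side, for a passive destination the product of the two factors can be forced to be $\Omega(H)$. If only the holders of the message keep any state, this happens on networks of polynomial size. On much larger networks it happens even with unlimited free control traffic.

Section 2 gives the model and reviews earlier work. Section 3 uses a toy example to explain the two difficulties of the problem. Section 4 constructs the local rule, and Section 5 proves the lower bound. Section 6 applies both results to the trade-off between delay and copies, and Section 7 concludes. Two technical proofs are in the appendices.

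## 2 Multi-copy Routing: Overview

We consider $M$ nodes. At time $0$ a source $s$ holds a message. When a holder meets a node without the message, it may *transmit* a copy, and it keeps its own. Each copy has a chain of senders leading back to $s$, whose length is its number of *hops*.

**Assumption 1** (Meetings). *Nodes $i$ and $j$ meet at the points of a Poisson process of rate $\lambda_{ij}=\lambda_{ji}\ge0$. The processes of different pairs are independent.*

**Definition 1** (Centralized policy). A centralized policy decides on each transmission as a function of a random seed and of all the meetings that have occurred in the network so far.

**Definition 2** (Distributed and silent protocols). In a distributed protocol each node has a memory of unlimited size. Two nodes that meet read each other's memory, update both, and decide whether to transmit. They may use their names, the time, the rates and a random seed common to all nodes. Only transmissions of the message are charged. The protocol is *silent* if the memory of a node stays blank until it receives the message.

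Whenever we consider a single destination $d$, we take it to be *passive*: it never transmits, and nothing can be read from it. Our problem is the following.

**Problem 1.** *Given what a centralized policy achieves with deadline $T$ and $N$ expected transmissions, how much time and how many transmissions does a distributed protocol need to match it?*

Earlier analyses mostly restrict either the network or the routes. For homogeneous networks there are spraying schemes [5] and optimal policies with full state information [6]. Singh et al. [7] prove that an open-loop policy is asymptotically optimal as a homogeneous network grows, and Eshghi et al. [8] solve a mean-field model with energy constraints. For heterogeneous networks, optimal forwarding is understood for a single copy [9, 10] and has been studied for two-hop routes [11, 12]. The online lower bounds of [13] concern adversarial meetings and a benchmark that knows the future. We are not aware of an earlier answer to Problem 1 that allows arbitrary rates, many copies and many hops.

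Several of our tools come from other areas. Rounding a linear program along a tree, with a loss equal to its depth, is the method of Garg, Konjevod and Ravi [14]. Rothvoß [15] uses constraints conditioned on a path for the same purpose. Random delays are a standard device in packet scheduling [16], and our use of them in a second moment estimate is inspired by the unpredictable paths of Benjamini, Pemantle and Peres [17]. The recursion in our lower bound is close in spirit to the integrality gap of Halperin et al. [18]. The additional difficulty here is that all copies depend on one random meeting process, which they can neither choose nor resample.

We use two standard facts.

* *Mecke's formula* [19]. If $\Pi$ is a Poisson process with diffuse intensity $\nu$ and $F\ge0$, then $E\sum_{\mathbf e}F(\mathbf e,\Pi)=\int E[F(\mathbf e,\Pi\cup\mathbf e)]\,\nu^n(d\mathbf e)$. The sum runs over $n$-tuples of distinct points of $\Pi$.
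* *Harris' inequality* [20]. If $F\ge0$ is non-decreasing and $G\ge0$ is non-increasing in each of finitely many independent real variables, then $E[FG]\le E[F]\,E[G]$.

## 3 Local Forwarding in DTNs: Motivation

The following toy example will return in Section 5. Fix positive integers $h$, $K$ and $W\ge2K$. The *layered network* has $h$ stages, each with $W$ hubs and $W$ relays, and the source is a hub of the first stage. The non-zero rates are as follows:

* each hub meets each relay of its own stage at rate $K/W$;
* each relay meets each hub of the next stage at rate $1/(KW)$;
* each relay of the last stage meets $d$ at rate $1/K$.

The *tree network* has the same stages and rates. Starting from $s$, however, every hub has its own $W$ relays, and every relay outside the last stage has its own $W$ hubs.

On either network, a controller can proceed stage by stage. The current hub transmits to the first $K$ distinct relays of its stage that it meets, which takes mean time at most $2$. The first of these relays that then meets a hub of the next stage, or $d$, passes the message on. This takes mean time $1$, and the other relays stop. The policy uses $2h$ hops and $h(K+1)$ transmissions, and its mean delay is at most $3h$.

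Informally, a local imitation of this policy faces two issues. The first is that a relay does not know whether another relay has already succeeded. The number of copies entering successive stages therefore behaves like a branching process. If it is critical, a population of order $h$ is needed to survive $h$ stages. Section 5 shows that no protocol avoids this cost.

The second issue appears when we try to obtain such a population by launching $h$ attempts. In a general network the attempts may repeatedly pass through the same nodes and depend on the same meetings. They then fail together, and a constant failure probability per stage makes success exponentially unlikely. Section 4 separates the attempts by random delays on all time scales.

## 4 From Centralized Policies to Local Rules

This section proves our main result.

**Theorem 1** (Decentralization). *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and fix a centralized policy, a deadline $T>0$ and integers $H,k\ge1$. Let $p_j$ be the probability that node $j$ receives the message by time $T$ in at most $H$ hops. Let $n_{ij}$ be the expected number of transmissions from $i$ to $j$. Then there is a silent protocol under which*

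1. *each node $j$ receives the message by time $CkT\log^3(2H)$ with probability at least $1-e^{-kp_j}$;*
2. *for all $i,j$, the expected number of transmissions from $i$ to $j$ is at most $8kHn_{ij}$.*

We first summarize the policy by a vector satisfying linear constraints. Choose the time unit so that $T=H$, and put
$$L=1+\lceil\log_2H\rceil,\qquad S=3H,\qquad \ell=1+\ln S .$$

A *type* is a sequence $a=((i_1,c_1),\dots,(i_n,c_n))$ with $0\le n\le H$, in which the nodes $s,i_1,\dots,i_n$ are distinct, the *classes* $c_r$ belong to $\{0,\dots,L-1\}$, and $\sum_r2^{c_r}\le S$. We write $\operatorname{end}(a)=i_n$, with $\operatorname{end}(\emptyset)=s$. We write $b\succeq a$ if $a$ is a prefix of $b$, possibly equal to it. The extension of $a$ by one pair is denoted $a\cdot(j,c)$.

For $m\ge1$, a non-negative vector $x$ indexed by the types is *$m$-feasible* if $x_\emptyset=1$ and
$$x_b\le m\,\lambda_{ij}\,2^c\,x_a\qquad\text{whenever } b=a\cdot(j,c),\ i=\operatorname{end}(a),\tag{1}$$
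$$\sum_{b\succeq a,\ \operatorname{end}(b)=j}x_b\le x_a\qquad\text{for every type } a \text{ and node } j.\tag{2}$$
Let $P_j(x)$ be the sum of $x_b$ over the types ending at $j$. Let $N_{ij}(x)$ be the sum over the types whose last hop goes from $i$ to $j$. Values $m>1$ are needed only in Section 6.

**Proposition 1** (Linear relaxation). *Under Assumption 1, every centralized policy gives a $1$-feasible $x$ with $P_j(x)=p_j$ and $N_{ij}(x)\le n_{ij}$.*

*Proof.* Consider a copy created by time $T$ in at most $H$ hops. Let $w_r$ be the time for which the sender of its $r$-th hop had held the message. Let $c_r$ be the least non-negative integer with $w_r\le2^{c_r}$. Since $\sum_r w_r\le H$ and $2^{c_r}\le1+2w_r$, the receivers and the classes form a type. Define $x_a$ as the probability that a copy of type $a$ is created by time $T$.

A copy of type $a\cdot(j,c)$ requires a copy of type $a$, followed within time $2^c$ by a meeting of $i$ and $j$. The first copy is created at a stopping time, so the strong Markov property gives (1). Node $j$ receives the message only once. Hence the events counted on the left of (2) are disjoint, and each implies that a copy of type $a$ is created. The statements about $P_j$ and $N_{ij}$ follow from the definitions. $\square$

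We now turn any $m$-feasible $x$ into a protocol. Put $\gamma=16mL\ell$. For a class $c$, let $\xi=\min\{2^c/\mathcal E,\,S\}$, where $\mathcal E$ is exponential with mean $1$, and define
$$\rho_c(u)=E\left[\frac{\mathbf 1\{\gamma\ell2^c<u\le\gamma(\ell2^c+\xi)\}}{\gamma\xi}\right].$$
This is the density of $\gamma(\ell 2^c+U\xi)$, where $U$ is an independent uniform variable on $[0,1]$. Sums of these delays never concentrate, although they grow at a controlled speed. The next lemma makes this precise and is proved in Appendix A.

**Lemma 1** (Spread of the delays). *Let $n\ge1$ and $\sum_{r=1}^n2^{c_r}\le S$. Then $\rho=\rho_{c_1}*\dots*\rho_{c_n}$ satisfies*
$$\rho(u)\le\frac{4\ell}{u}\quad\text{for all } u>0,\qquad\qquad\int_0^{2\gamma\ell S}\rho(u)\,du\ge\frac12 .$$

The protocol runs in rounds of length
$$\Lambda=2\gamma\ell S=96\,mL\ell^2\,T .$$
Holders keep *tokens*, each with a type and a birth time. At the start of a round the source creates $H$ tokens of type $\emptyset$, called roots. All tokens expire at the end of the round.

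**Rule 1** (Forwarding). At each meeting draw one mark, consisting of a direction and a class, uniformly among the $2L$ possibilities. Suppose that the mark is $(i\to j,c)$. Consider each token at $i$, of type $a$ and age $u$, for which $b=a\cdot(j,c)$ is a type with $x_b>0$. Independently of everything else, this token creates a token of type $b$ at $j$ with probability
$$\frac{2L}{\lambda_{ij}}\,\frac{x_b}{x_a}\,\rho_c(u).\tag{3}$$
The parent token stays at $i$. The message is transmitted if a token is created and $j$ does not yet hold the message.

The density $\rho_c$ vanishes for $u\le\gamma\ell2^c$. By (1) and Lemma 1, the quantity (3) is therefore at most $2Lm2^c\cdot4\ell/(\gamma\ell2^c)<1$. The protocol is silent, and it makes no more transmissions than it creates tokens.

**Proposition 2** (One round). *Let Assumption 1 hold and let $x$ be $m$-feasible. In one round of Rule 1, the expected number of transmissions from $i$ to $j$ is at most $HN_{ij}(x)$. Each node $j\ne s$ receives a token with probability at least $P_j(x)/8$.*

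*Proof.* The marked meetings form a Poisson process $\Pi$, in which the mark $(i\to j,c)$ has intensity $\lambda_{ij}/(2L)$. We ignore the expiry of tokens except where we impose it explicitly.

A *route from $(b,t)$* is a sequence of marked meetings, at increasing times after $t$, along which a token of type $b$ born at time $t$ could have a line of descendants. Its *weight* is the product of the corresponding probabilities (3). Given $\Pi$, this weight is the probability that the line of descendants exists.

Let $a\succeq b$ with $a\neq b$, and let $\rho_{b,a}$ be the convolution of the densities $\rho_c$ over the pairs of $a$ that follow $b$. In Mecke's formula the intensities cancel the factors $2L/\lambda_{ij}$, and the ratios in (3) telescope. Thus the expected weight of the routes from $(b,t)$ that produce type $a$ at a time in $t+du$ is
$$\frac{x_a}{x_b}\,\rho_{b,a}(u)\,du.\tag{4}$$
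In particular, each root has on average $x_a$ descendants of type $a$. This proves the bound on transmissions.

Fix $j\ne s$ with $P_j(x)>0$, and let $Z$ be the number of tokens created at $j$ by time $\Lambda$. By (4) and Lemma 1,
$$E[Z]\ge HP_j(x)/2.\tag{5}$$

To bound $E[Z^2]$, fix a route $\mathbf e=(e_1,\dots,e_n)$ of positive weight from $(\emptyset,0)$ to $j$. Let $e_r$ have time $t_r$ and mark $(i_{r-1}\to i_r,c_r)$, and put $t_0=0$ and $\tau_r=2^{c_r}$. Positivity of the weight implies
$$t_l-t_r\ge\gamma\ell\,(\tau_{r+1}+\dots+\tau_l)\qquad\text{for } r<l.\tag{6}$$
For a type $b$ with $x_b>0$ and $\operatorname{end}(b)=i_r$, consider the expected total weight of the routes in $\Pi\cup\mathbf e$ from $(b,t_r)$ to $j$. If $i_r=j$, the empty route counts with weight $1$. Let $G_r$ be the maximum of this expectation over $b$. We claim that
$$G_r\le2\qquad\text{for } 0\le r\le n.\tag{7}$$

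By (4) and (2), the routes that use no point of $\mathbf e$ contribute at most $1$. Any other route has a first point $e_l$ in $\mathbf e$, with $l>r$. Before $e_l$ it reaches a type $a\succeq b$ ending at $i_{l-1}$, and at $e_l$ it produces $a'=a\cdot(i_l,c_l)$. We integrate over the earlier meetings as in (4). The expected weight up to and including $e_l$ is
$$\sum_{a}\frac{x_a}{x_b}\cdot\frac{2L}{\lambda_{i_{l-1}i_l}}\,\frac{x_{a'}}{x_a}\;\rho_{b,a'}(t_l-t_r)\ \le\ 2Lm\tau_l\,\frac{4\ell}{t_l-t_r}\ \le\ \frac1{2\ell}\cdot\frac{\tau_l}{\tau_{r+1}+\dots+\tau_l}.$$
Here the sum is over those $a$ for which $a'$ is a type with $x_{a'}>0$. The first inequality uses (1), Lemma 1 and (2). The second uses (6) and the value of $\gamma$.

The rest of the route depends only on meetings after $t_l$, so it contributes a factor of at most $G_l$. Therefore
$$G_r\le1+\frac1{2\ell}\sum_{l>r}\frac{\tau_l}{\tau_{r+1}+\dots+\tau_l}\,G_l .$$
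The first fraction in the sum equals $1$. Each later one is at most the increment of $\ln(\tau_{r+1}+\dots+\tau_l)$. Their total is thus at most $1+\ln S=\ell$, and (7) follows by backward induction on $r$.

Now count ordered pairs of tokens at $j$, and apply Mecke's formula to the route $\mathbf e$ of the first token. The second token may descend from one of the other $H-1$ roots. Otherwise its last common ancestor with the first is the token born at some $t_r$, with $0\le r\le n$. In either case the coins beyond the common ancestry are independent of those that created the first token. Its total expected conditional weight is therefore at most
$$(H-1)G_0+\sum_{r=0}^nG_r\le4H .$$
Hence $E[Z^2]\le4H\,E[Z]$. By the Cauchy–Schwarz inequality and (5),
$$P(Z>0)\ge\frac{E[Z]^2}{E[Z^2]}\ge\frac{P_j(x)}8 .\qquad\square$$

*Proof of Theorem 1.* Take $x$ from Proposition 1 and run $8k$ consecutive rounds with $m=1$. Different rounds use disjoint time intervals, so their token processes are independent. Node $j$ is missed with probability at most $(1-p_j/8)^{8k}\le e^{-kp_j}$. The total time is $768\,kL\ell^2T=O(kT\log^32H)$, and the bound on transmissions follows from Proposition 2. $\square$

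## 5 The Price of Locality

We now show that a loss of order $H$ is unavoidable.

**Theorem 2** (Lower bound). *Let $H\ge2$ and $N\ge100H$ be integers. There is a network satisfying Assumption 1, with a passive destination $d$ and a deadline $T$, such that:*

1. *a centralized policy delivers with at most $N$ transmissions, at most $H$ hops and mean delay at most $T/2$, and hence by time $T$ with probability at least $1/2$;*
2. *for $1\le m\le N/(100H)$, every distributed protocol that delivers by time $mT$ with probability at least $1/2$ makes at least $10^{-6}HN/m$ expected transmissions.*

*If statement 2 is required only for silent protocols, the network can be taken with $O(N^{15})$ nodes.*

The networks are those of Section 3. We first study an idealized system in which different branches never communicate. Fix a horizon $D$.

**Definition 3** (Branching system). A branching system starts from one particle and has a bounded number of generations. Each particle has a state, which includes a birth time in $[0,D]$ and an integer level $n\ge0$. It produces finitely many children, born no earlier than itself, by a random experiment whose law depends only on its state. Given this experiment, the families of the children evolve independently according to their states.

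The experiment of a particle of level $n$ includes an exponential variable $\theta$ of rate at most $1/K$, where rate $0$ means $\theta=\infty$. We require that:

1. children born before the particle has age $\theta$ have level at least $n$, and the others have level at least $n-1$;
2. the children born before age $\theta$, with their states, are those born before age $\theta$ in an auxiliary experiment independent of $\theta$.

A family *succeeds* if it contains a particle of level $0$.

In the toy example, $\theta$ is the time until a relay first meets the next stage. Condition 2 says that the relay cannot foresee this meeting.

**Lemma 2** (Cost of survival). *Let $0<\Delta\le K/4$ and $\psi(z)=K\max\{z,0\}^2/(16\Delta)$. Consider a particle of level $n$, born at time $t$, such that $z=n-(D-t)/\Delta>0$. Let $J$ be the expected number of particles of positive level in its family, itself included. Then the family fails with probability at least $e^{-J/\psi(z)}$.*

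*Proof.* We use backward induction on the generation, and we may assume $J<\infty$. Since $z>0$, the particle has positive level. The claim is therefore clear in the last generation.

Let $z_j$ and $J_j$ be the corresponding quantities for child $j$. A child born at age $w$ has $z_j\ge z+w/\Delta$ if $w<\theta$, and $z_j\ge z-1+w/\Delta$ otherwise. Put
$$\alpha=P(\theta\le2\Delta)\le\frac{2\Delta}K\le\frac12,\qquad \delta=1-\frac{\psi(z-1)}{\psi(z)}\le\min\Big\{1,\frac2z\Big\}.$$
Define $Q=1-\delta$ if $\theta\le2\Delta$, and $Q=1+\delta\alpha/(1-\alpha)$ otherwise. Then $E[Q]=1$, $0\le Q\le1+2/z$, and
$$E[Q\ln Q]\le E[(Q-1)^2]=\frac{\delta^2\alpha}{1-\alpha}\le\frac1{\psi(z)}.\tag{8}$$
On the event $Q>0$ all the $z_j$ are positive. We claim that
$$E\Big[Q\sum_j\frac{J_j}{\psi(z_j)};\,Q>0\Big]\le\frac1{\psi(z)}\,E\Big[\sum_jJ_j\Big]=\frac{J-1}{\psi(z)}.\tag{9}$$

For a child born at age $w\ge\theta$ we have $Q\le\psi(z_j)/\psi(z)$. Indeed, $z_j\ge z-1$ when $\theta\le2\Delta$, and $z_j\ge z+1$ otherwise.

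For the children born before age $\theta$, condition on the auxiliary experiment. It then suffices to show that $E[Q\mid\theta>w]\le1+w/(\Delta z)$, because the right side is at most $\psi(z_j)/\psi(z)$. For $w>2\Delta$ this follows from $Q\le1+2/z$. For $w\le2\Delta$,
$$E[Q\mid\theta>w]=1+\delta\,\frac{P(\theta\le w)}{P(\theta>w)}\le1+\frac{2\delta w}K\le1+\frac w{\Delta z}.$$
This proves (9).

Let $F$ be the failure probability given the experiment. By independence and induction, $\ln F\ge-\sum_jJ_j/\psi(z_j)$ on the event $Q>0$. Apply Jensen's inequality under the probability measure with density $Q$, and then use (8) and (9):
$$E[F]\ge\exp\big(E[Q\ln F;\,Q>0]-E[Q\ln Q]\big)\ge e^{-J/\psi(z)}.\qquad\square$$

From now on, set $h=\lfloor H/2\rfloor$ and $K=\lfloor N/H\rfloor$. Give level $h+1-r$ to the nodes of stage $r$, and level $0$ to $d$. The next lemma passes from protocols to branching systems. It is proved in Appendix B.

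**Lemma 3** (Reduction). *Let $D\le N$ and $1\le B\le N^2$. Suppose that a deterministic protocol delivers by time $D$ with probability at least $1/4$, using at most $4B$ expected transmissions. Assume either that*

*(a) the protocol is silent and the network is layered, with $W\ge C'N^{14}$ for a suitable absolute constant $C'$; or that*

*(b) the protocol is distributed and the network is the tree network, with $W$ large enough in terms of $N$.*

*Then there is a branching system, started at time $0$ and level $h$, with success probability at least $1/6$ and $J\le11B$.*

*Proof of Theorem 2.* Use the tree network, or the layered network for silent protocols, with $W$ as in Lemma 3. The layered network has $2hW+1=O(N^{15})$ nodes. With $T=6h$, statement 1 was verified in Section 3, since $h(K+1)\le N$.

Consider a protocol as in statement 2, with $B$ expected transmissions. Delivery takes at least two transmissions, so $B\ge1$. We may also assume $B\le N^2$. With probability at least $1/3$ over the seed, the conditional delivery probability is at least $1/4$. With probability at most $1/4$, the conditional expected number of transmissions exceeds $4B$. Some seed therefore gives a deterministic protocol to which Lemma 3 applies, with $D=6mh\le N$.

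Choose $\Delta=12m$. Then $K\ge N/(2H)\ge4\Delta$, and the initial particle has $z=h/2$. Lemma 2 gives
$$11B\ge\psi(h/2)\ln\frac65\ge\frac16\cdot\frac{Kh^2}{768\,m}.$$
The result follows from $h\ge H/3$ and $K\ge N/(2H)$. $\square$

## 6 Application: the Trade-off between Delay and Copies

With a single destination, additional time can be exchanged for fewer copies.

**Theorem 3** (Trade-off). *Let Assumption 1 hold. Suppose that a centralized policy with at most $N$ expected transmissions delivers to $d$ by time $T$, in at most $H$ hops, with probability $p$. For every integer $k\ge1$ and every $1\le m\le N/H$, a silent protocol delivers by time $CkmT\log^3(2H)$ with probability at least $1-e^{-kp}$, using at most $16kHN/m$ expected transmissions.*

*Proof.* Take $x$ from Proposition 1. Since $d$ is passive, $x$ vanishes on types that continue beyond $d$. Put $f_\emptyset=1$. For $a\ne\emptyset$, let $f_a$ be the sum of $x_b$ over the types $b\succeq a$ that end at $d$.

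By (2) we have $f\le x$, with equality on the types that end at $d$. A type has at most one prefix ending at a given node, so $f$ also satisfies (2). Moreover, $\sum_{a\ne\emptyset}f_a\le HP_d(x)\le H$.

Set $x'=(x+(m-1)f)/m$. This vector satisfies (2) by convexity. It satisfies (1) with parameter $m$ because $x/m\le x'\le x$. Finally, $P_d(x')=p$ and
$$\sum_{a\ne\emptyset}x'_a\le N/m+H\le2N/m.$$
Run $8k$ rounds of Rule 1 with $x'$ and apply Proposition 2. $\square$

Take $p\ge 1/2$ and $k=2$, and let $\mu$ be the factor by which the deadline may grow. Theorems 2 and 3 show that, for
$$2C\log^3(2H)\le\mu\le N/(100H),$$
the worst-case expected number of transmissions needed to deliver with probability $1/2$ lies between $\Omega(HN/\mu)$ and $O(HN\log^3(2H)/\mu)$.

Nothing needs to be assumed about the hops, since there are never more hops than transmissions.

**Corollary 1** (Quadratic law). *Let Assumption 1 hold. Suppose that a centralized policy delivers to a passive destination with mean delay at most $T$ and at most $N\ge2$ expected transmissions. Then a silent protocol delivers by time $O(T\log^3N)$ with probability at least $1/2$, using $O(N^2)$ expected transmissions. On some networks, every distributed protocol with this delivery guarantee needs $\Omega(N^2/\log^6N)$ expected transmissions as $N\to\infty$.*

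*Proof.* By Markov's inequality, the policy delivers by time $4T$ in at most $4N$ hops with probability at least $1/2$. Apply Theorem 1 with $k=2$. For the converse, apply Theorem 2 with $m$ of order $\log^3N$ and $H=\lfloor N/(100m)\rfloor$. $\square$

The local rule can also be found without knowing an optimal centralized policy.

**Corollary 2** (Computation). *Let Assumption 1 hold, and fix $T,H,N$ and rewards $r_j\ge0$. Let $V$ be the supremum of $\sum_jr_jp_j$ over centralized policies with at most $N$ expected transmissions. A linear program with $O((ML)^H)$ variables and $O(M(ML)^H)$ constraints yields a silent protocol with at most $8HN$ expected transmissions, for which the expected total reward of the nodes reached by time $CT\log^3(2H)$ is at least $(1-1/e)V$.*

*Proof.* Maximize $\sum_jr_jP_j(x)$ over the $1$-feasible vectors with $\sum_{i,j}N_{ij}(x)\le N$. By Proposition 1 the optimum is at least $V$. Run eight rounds of Rule 1, and use $1-e^{-p}\ge(1-1/e)p$ for $0\le p\le1$. $\square$

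## 7 Conclusion

Under independent Poisson meetings, the worst-case price of local routing decisions is the number of hops, up to a factor $O(\log^32H)$ in the range described in Section 6. Probabilistic forwarding, with parameters given by a linear program, attains this price.

We have not optimized the constants, which are large, and three questions remain open. We do not know whether the factor $\log^32H$ in the deadline can be replaced by a constant. The linear program has polynomial size only for fixed $H$, and an efficient construction for long routes is missing. Finally, our proofs use the independence and the lack of memory of the meetings, so they do not cover the general Markov mobility of [1].

## A Proof of Lemma 1

Put $\tau_r=2^{c_r}$ and $\sigma=\sum_r\tau_r\le S$. Let $\xi_r=\min\{\tau_r/\mathcal E_r,S\}$ be independent, and let $\xi^*=\max_r\xi_r$. Since $\tau_r\ge1$,
$$E[\xi_r]\le\int_0^S\min\{1,\tau_r/v\}\,dv\le\ell\tau_r .$$
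The variable $\min_r\mathcal E_r/\tau_r$ is exponential with rate $\sigma$. Therefore
$$E[1/\xi^*]\le1/\sigma+1/S\le2/\sigma .$$

Given the $\xi_r$, the total delay is a sum of independent uniform variables. Its density is at most $1/(\gamma\xi^*)$ everywhere, and it vanishes beyond $\gamma(\ell\sigma+\sum_r\xi_r)$. By Harris' inequality,
$$u\,\rho(u)\le E\Big[\frac{\ell\sigma+\sum_r\xi_r}{\xi^*}\Big]\le E\Big[\ell\sigma+\sum_r\xi_r\Big]\,E\Big[\frac1{\xi^*}\Big]\le4\ell .$$

The total delay equals $\gamma(\ell\sigma+\sum_rU_r\xi_r)$, and $E\sum_rU_r\xi_r\le\ell S/2$. The second statement follows from Markov's inequality. $\square$

## B Proof of Lemma 3

All processes are stopped at time $D$. We use $K\le N$ and $D\le N$ throughout.

**Case (a).** We first define a *virtual process*. Each particle carries the name and memory of a node. It runs the protocol on a fresh meeting process with that node's rates, and it treats every partner as a blank non-holder. Each transmission creates a new particle. Particles named $d$ have no children.

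The difficulty is that rare events may give this process a very large expected size. We therefore prune it by a rule that depends only on the state of each particle. Put
$$n^*=22N^2,\qquad\varepsilon=\frac1{2n^*},\qquad\eta=\frac{\varepsilon}{100N^2},$$
and take $W\ge200N^2/\eta^3$. This lower limit is a constant multiple of $N^{14}$.

*Coupling.* A *collision* is a virtual meeting with a name, other than $d$, that some particle already carries. The real and virtual processes can be coupled to agree until the first collision. Indeed, meetings with non-holders have the same rates in both, and real meetings between holders can be included among the collisions.

While there are at most $10/\eta$ holders other than $d$, collisions occur at rate at most $(10/\eta)^2K/W$. The expected number of such holders in the real process is at most $5B$. Hence the coupling fails with probability at most
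$$\frac{\eta B}2+\frac{100KD}{\eta^2W}\le\eta B.\tag{10}$$

Flag each non-initial particle of positive level independently with probability $\eta$, and flag the real holders in the same way. By (10), the virtual process contains a flag with probability at most $5\eta B$.

*Pruning.* We assign two numbers to a particle, at its birth and after each of its meetings. Its *risk* $g$ is the probability, given its current state, that one of its future children or their descendants is flagged. Its *depth* starts at $0$ for the initial particle and increases by one at each meeting. A child inherits the depth of its parent just after their meeting.

Freeze a particle, so that it has no further children, as soon as its risk exceeds $\varepsilon$ or its depth reaches $n^*$. The pruned process satisfies Definition 3. For a relay, $\theta$ is its age at its first meeting with the next level, and the auxiliary experiment omits all such meetings. For other particles, $\theta=\infty$.

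When some risk first exceeds $\varepsilon$ in the virtual process, a later flag has conditional probability greater than $\varepsilon$. This therefore happens with probability at most $5\eta B/\varepsilon\le1/20$. Each particle has meetings at rate at most $2K$, and each meeting leaves at most two particles at the next depth. So depth $n^*$ is reached with probability at most
$$\frac{(4KD)^{n^*}}{n^*!}\le2^{-n^*}\le\frac1{100}.$$
Together with (10), this shows that the pruned process succeeds with probability at least $1/4-1/20-2/100\ge1/6$.

*Size.* For a particle in a given state, let $v$ be the expected number of future flags in its pruned family, and put $\tilde g=g\,\mathbf 1\{g\le\varepsilon\}$. We show by backward induction on the depth $r$ that
$$(1-\varepsilon)^{n^*-r}\,v\le\tilde g.\tag{11}$$
A frozen particle has $v=0$. For any other particle, condition on its next meeting. Let indices $1$ and $2$ refer to the particle after this meeting and to its possible child. Let $\eta'\in\{0,\eta\}$ be the probability that a flag is created at the meeting. Quantities that refer to an absent meeting or child are zero.

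We have $v=E[v_1+v_2+\eta']$. Since $\tilde g_1,\tilde g_2,\eta'\le\varepsilon$,
$$\tilde g=g\ge E\big[1-(1-\tilde g_1)(1-\tilde g_2)(1-\eta')\big]\ge(1-\varepsilon)\,E[\tilde g_1+\tilde g_2+\eta'].$$
The induction hypothesis now gives (11).

For the initial particle, $v=\eta(J-1)$, $g\le5\eta B$ and $(1-\varepsilon)^{n^*}\ge1/2$. Hence $J\le1+10B\le11B$.

**Case (b).** Without $d$, the network is a tree rooted at $s$. Keep only the first meeting on each edge of this tree, and run the protocol on the modified meetings. Once a node has received the message, its subtree can no longer exchange information with the rest of the network. The edge to its parent has been used, and $d$ is passive.

Regard each holder as a particle, and each transmission to $d$ as the birth of a childless particle of level $0$. The state of a holder records, at its birth, the memories of all nodes in its subtree and the edges of that subtree whose meeting has already occurred. Its experiment reveals its meetings with its successors, and the evolution of each successor's subtree up to the corresponding meeting. By the lack of memory of the Poisson processes, the families of its children then evolve independently.

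For a relay, let $\theta$ be its age at its first meeting with a successor. This variable is exponential with rate at most $1/K$, and no child is born before it. For a hub, let $\theta=\infty$. Thus Definition 3 holds.

Let $\mathcal C$ be the set of nodes joined to $s$ by tree edges that have a meeting in $[0,D]$. Its generations have binomial offspring with mean at most $KD$, and there are at most $2h$ of them. Hence $E|\mathcal C|^2$ is bounded in terms of $N$ alone.

Let $A$ be the event that an edge of $\mathcal C$ has a second meeting. Outside $A$, the original and modified runs agree on $\mathcal C$, which contains every holder other than $d$. Since $P(A\mid\mathcal C)\le|\mathcal C|KD/W$, for large $W$ we have
$$P(A)\le E[|\mathcal C|;A]\le\frac{KD}{W}\,E|\mathcal C|^2\le\frac1{12}.$$
The branching system therefore succeeds with probability at least $1/6$, and $J\le1+4B+1/12\le11B$. $\square$
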